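# Fundamental Limits and Order-Optimal Structures of Lossless Active Battery Equalization Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hypergraph models make it possible to compare given battery equalization structures, but they do not tell how good the best structure can be. This paper answers that question, up to absolute constants, for $n$ identical cells and permanently wired, lossless, bidirectional two-port equalizers. Suppose that there are at most $n-1+k$ equalizers with $0\le k<n$, that each port spans at most $b\ge2$ cells, and that each cell carries at most $d\ge8$ ports, shared ports being counted fractionally. Put $s=n/(k+1)$. Over all wirings, ratings and controls, the least product of installed power per cell and worst-case equalization time has order $1+\log_{bd}s$. For the average time under independent uniform states of charge, the order is $1+\log_{bd}(1+\ln s)$. For $b$ dividing $n$, we also give a shuffled cell-module structure with $n$ identical equalizers, on which a constant-current law is exactly time-optimal. Among structures with identical current ratings, its worst-case product is asymptotically optimal, including the leading constant, when $b\to\infty$, $b=n^{o(1)}$, $d\le b^{o(1)}$ and $1\le k\le n^{o(1)}$.

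**Index Terms**—Active battery equalization, hypergraph, structure optimization, equalization time, performance limits.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $b$ | Largest permitted number of cells in a port. |
| $C$, $c_l$ | Incidence matrix and its column for equalizer $l$. |
| $d$ | Largest permitted port load of a cell. |
| $J_a$, $J_w$ | Average and worst-case power-time products. |
| $k$ | Permitted number of equalizers beyond $n-1$. |
| $n$, $n_e$ | Numbers of cells and equalizers. |
| $P$, $p_l$ | Total power rating and rating of equalizer $l$. |
| $q$ | Vector of total transfers through the equalizers. |
| $s$ | The ratio $n/(k+1)$. |
| $T_e(x)$ | Minimum equalization time from state $x$. |
| $T_a$, $T_w$ | Average and worst-case values of $T_e$. |
| $\delta_j$, $1_S$ | Indicator vectors of a cell $j$ and a set $S$. |
| $\Pi$ | Centering matrix $I-\frac1n 1_n1_n^T$. |

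All constants implied by $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

## I. Introduction

The usable capacity of a series-connected battery pack is limited by its fullest and emptiest cells. Active equalizers recover this capacity by moving energy between cells until their states of charge (SOCs) agree. The time required depends strongly on the wiring. A chain of cell-cell (CC) equalizers uses only low-voltage ports, but its worst-case time grows linearly with the pack size. Layer-based and cell-pack-cell (CPC) structures are fast, but they need ports that span half or all of the pack.

Pack-level studies have mostly evaluated structures that were fixed in advance. Chen *et al.* analyzed the series-, layer- and module-based structures [2]. Preindl *et al.* evaluated balancing hardware by linear programming [3], and Narayanaswamy *et al.* optimized the components of given architectures [4]. Ouyang *et al.* [1] described CC, module-module (MM), CPC and cell-module-cell (CMC) equalizers as hyperedges in a single model. They showed that a fixed wiring needs at least $n-1$ equalizers, and they ranked six structures by a Laplacian eigenvalue and by Monte Carlo simulation. Their model makes it possible to ask a broader question: among *all* hypergraphs with a given number and size of equalizers, how good is the best one?

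Special cases of the answer are known in network theory. Goyal *et al.* proved a logarithmic cost gap between fixed and demand-dependent routing on expander graphs [5], which concerns ordinary edges. Kelner and Maymounkov proved that the inverse Laplacian of a bounded-degree graph has $\ell_1$ operator norm at least of order $\ln n$, and that expanders attain this order [6]. In the present setting, this concerns a particular family with one spare equalizer. A related principle over finite fields is that locally testable codes need redundant tests [7]. These results do not cover arbitrary hyperedges and ratings with a prescribed number of spare equalizers, nor random initial states.

This paper makes three contributions.

1. The optimal trade-off between equalizer count, port size, port load, installed power and time is determined up to absolute constants, for both the worst case and the uniform average (Theorem 1). It holds for lossless fixed wirings with $b\ge2$ and $d\ge8$. The lower bounds come from a trace inequality that limits the benefit of spare equalizers under every control law.
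2. A shuffled cell-module structure is proposed. Its worst-case time is at most $\lceil\log_b n\rceil+1$ times that of the CPC structure, although no port spans more than $b$ cells. The usual CPC control law is time-optimal on it (Theorem 2).
3. For identical current ratings, an entropy argument shows that this structure has the optimal worst-case leading constant in the regime stated in the abstract (Theorem 3). When $d$ is at most a fixed power of $b$, identical current ratings also attain the optimal worst-case order for every $k$ (Theorem 4).

Section II formulates the design problem. Section III proves the lower bounds, and Section IV constructs systems that attain them. Section V treats identical current ratings, Section VI compares the results with established structures, and Section VII concludes.

## II. Active Equalization Systems and the Design Problem

### A. Model of the Equalization System

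We use the hypergraph model of [1] in continuous time.

**Assumption 1.** The $n\ge2$ cells have equal capacities and equal terminal voltages.

**Assumption 2.** The equalizers are lossless, bidirectional and permanently wired.

The range of initial SOCs is rescaled to $[-1,1]$, so an initial state is a vector $x\in[-1,1]^n$. Its mean is $\bar x$, and its *imbalance* is $\Pi x$. Equalizer $l$ joins two nonempty sets of cells $S_l^+$ and $S_l^-$, called its *ports*. They may overlap, as in a CPC equalizer. With $C=[c_1,\dots,c_{n_e}]$, the dynamics are

$$
\dot x=-Cu,\qquad c_l=\frac{1_{S_l^+}}{|S_l^+|}-\frac{1_{S_l^-}}{|S_l^-|},\qquad |u_l|\le p_l . \tag{1}
$$

Here $u_l$ is the power through equalizer $l$, and $p_l>0$ is its rating. An external pack current does not change the imbalance and is omitted.

A system has *identical current ratings* if $p_l=\min\{|S_l^+|,|S_l^-|\}$ for every $l$. For the four equalizer types of [1], the vectors $p_lc_l$ are then the incidence vectors used there.

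### B. Performance Indices and Hardware Constraints

A system is *controllable* if $\operatorname{rank}C=n-1$. The final state depends on the control only through $q=\int u\,dt$. Hence the minimum equalization time is the value of a linear program, as in [3]:

$$
T_e(x)=\min\Big\{\max_l |q_l|/p_l:\ Cq=\Pi x\Big\}. \tag{2}
$$

The function $T_e$ is a seminorm. Constant powers attain (2), and they keep every SOC within the initial range. Define

$$
T_w=\max_{x\in[-1,1]^n}T_e(x),\qquad T_a=\mathbb E\,T_e(x),
$$

where the expectation is over independent uniform SOCs, as in the simulations of [1]. Doubling all ratings halves both times. We therefore compare structures by

$$
J_w=\frac{PT_w}{n},\qquad J_a=\frac{PT_a}{n},\qquad P=\sum_l p_l .
$$

The *port load* of cell $j$ is the sum of $1/|S|$ over all ports $S$ that contain $j$. Its average over the pack is $2n_e/n$, and it is at most 3 in each of the five fixed structures of [1].

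For integers $0\le k<n$, $1\le b\le n$ and $d\ge2$, let $\mathcal S(n,k,b,d)$ be the class of controllable systems with

- at most $n-1+k$ equalizers,
- at most $b$ cells in each port, and
- port load at most $d$ at each cell.

The ratings are arbitrary. Throughout, $s=n/(k+1)$.

### C. The Optimal Trade-Off

**Theorem 1.** *Under Assumptions 1 and 2, for $b\ge2$ and $d\ge8$,*

$$
\inf_{\mathcal S(n,k,b,d)}J_w=\Theta\Big(1+\frac{\ln s}{\ln(bd)}\Big), \tag{3}
$$

$$
\inf_{\mathcal S(n,k,b,d)}J_a=\Theta\Big(1+\frac{\ln(1+\ln s)}{\ln(bd)}\Big). \tag{4}
$$

*The lower bounds hold for all $b\ge1$ and $d\ge2$, with arbitrary sets as ports. The upper bounds are attained with ports made of consecutive cells.*

The proof occupies Sections III and IV.

**Remark 1.** A fixed tolerance on the SOC spread does not change the order in (3). Suppose that time $T$ suffices to reduce the spread of every $x\in[-1,1]^n$ to $2\epsilon$, where $\epsilon<1$. Then $T_e(x)\le T+\epsilon T_w$, so $T\ge(1-\epsilon)T_w$.

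## III. Performance Limits of Arbitrary Structures

Since $\|c_l\|_1\le2$, we have $\|\Pi x\|_1\le2PT_e(x)$. For uniform $x$, conditioning on $x_i$ gives $\mathbb E|x_i-\bar x|\ge(1-1/n)/2$. Thus every system satisfies

$$
J_w\ge J_a\ge 1/8. \tag{5}
$$

### A. A Trace Inequality

When $k>0$, the best transfer $q$ can depend nonlinearly on $x$. The next lemma shows that this freedom costs only an error term proportional to $\sqrt k$. For a set $\mathcal L$ of equalizers, write $\|p\|_{\mathcal L}^2=\sum_{l\in\mathcal L}p_l^2$.

**Lemma 1.** *Consider a system in $\mathcal S(n,k,b,d)$ and a matrix $\Phi\in\mathbb R^{n\times n}$. Let $x\in[-1,1]^n$ and $\xi\in\mathbb R^{n_e}$ be bounded random vectors such that $\xi$ vanishes outside $\mathcal L$ and*

$$
\mathbb E[x\xi^T]=\Phi C,\qquad \mathbb E[\xi\xi^T]\preceq\gamma I .
$$

*Then*

$$
\operatorname{tr}(\Phi\Pi)\le\mathbb E\Big[T_e(x)\sum_lp_l|\xi_l|\Big]+\|p\|_{\mathcal L}\sqrt{k\gamma\,\mathbb E[T_e(x)^2]}. \tag{6}
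$$

*Proof.* Let $I_{\mathcal L}$ be the coordinate projection onto $\mathcal L$. Let $Q$ be the orthogonal projection onto $I_{\mathcal L}(\ker C)$, a space of dimension at most $k$. The matrix $I_{\mathcal L}-Q$ annihilates $\ker C$, so $I_{\mathcal L}-Q=GC$ for some matrix $G$.

Put $F=\Phi C$. Its columns outside $\mathcal L$ vanish, so $FI_{\mathcal L}=F$. Since $F$ annihilates $\ker C$, it follows that $FQ=0$. Hence $FGC=\Phi C$. The matrices $C$ and $\Pi$ have the same range, so $FG\Pi=\Phi\Pi$. Consequently,

$$
\mathbb E[\xi^TG\Pi x]=\operatorname{tr}(G\Pi F)=\operatorname{tr}(\Phi\Pi).
$$

On the other hand, if $q$ attains (2), then

$$
\xi^TG\Pi x=\xi^Tq-(Q\xi)^TI_{\mathcal L}q\le T_e(x)\Big(\sum_lp_l|\xi_l|+\|Q\xi\|_2\|p\|_{\mathcal L}\Big).
$$

Take expectations, and use $\mathbb E\|Q\xi\|_2^2\le k\gamma$ with the Cauchy–Schwarz inequality. ∎

We next construct a matrix $\Phi$ with large trace for which $\Phi C$ is sparse and avoids the equalizers of very high rating.

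**Lemma 2.** *Let $D=2b^2d$, and let $R\ge1$ be an integer with $V:=D^R\le n/2$. For every system in $\mathcal S(n,k,b,d)$, there are a set $\mathcal L$ and a matrix $\Phi$ such that*

$$
\|p\|_{\mathcal L}^2\le 2VP^2/n,\qquad \operatorname{tr}(\Phi\Pi)\ge nR/4 .
$$

*Moreover, $F=\Phi C$ has entries in $[-1,1]$, at most $V$ nonzero entries in each row and column, and zero columns outside $\mathcal L$.*

*Proof.* Call two cells adjacent if some equalizer touches both. A cell lies in at most $bd$ ports, and an equalizer touches at most $2b$ cells. A ball of radius $r$ therefore contains at most $D^r$ cells.

Start with $\Phi_{ij}=\max\{R-\operatorname{dist}(i,j),0\}$. The entry $F_{il}$ is a difference of two averages of numbers that differ by at most 1, so $|F_{il}|\le1$. A row of $F$ has at most $bdD^{R-1}\le V$ nonzero entries, and a column has at most $2bD^{R-1}\le V$.

Let $\mathcal L=\{l:p_l\le2VP/n\}$, which gives the bound on $\|p\|_{\mathcal L}$. Fewer than $n/(2V)$ equalizers lie outside $\mathcal L$, so their columns meet at most $n/2$ rows of $F$. Set those rows of $\Phi$ to zero. Each remaining row contributes at least $R(1-V/n)\ge R/2$ to $\operatorname{tr}(\Phi\Pi)$. ∎

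### B. The Worst-Case Equalization Time

**Lemma 3.** *Suppose that $F=\Phi C$ has entries in $[-1,1]$, zero columns outside $\mathcal L$, and rows of $\ell_1$ norm at most an integer $V\ge1$. Then, for $0<\eta<1$,*

$$
(1-\eta)\operatorname{tr}(\Phi\Pi)\le T_w\Big(P+\|p\|_{\mathcal L}\sqrt{kV/\eta}\Big). \tag{7}
$$

*Proof.* Put $\rho=\eta/V$. For $l\in\mathcal L$, choose $\sigma_l$ independently, equal to $+1$ and $-1$ with probability $\rho/2$ each and to $0$ otherwise. Put $\sigma_l=0$ outside $\mathcal L$, and let $\xi=\sigma/\rho$. Then $\mathbb E|\xi_l|\le1$ and $\mathbb E[\xi\xi^T]\preceq(V/\eta)I$.

Let $f$ have entries in $\{0,\pm1\}$ and support $S\subseteq\mathcal L$ with $|S|\le V$. Define

$$
X_f=(1-\eta)(1-\rho)^{1-|S|}f^T\sigma
$$

when exactly one $\sigma_l$ with $l\in S$ is nonzero, and $X_f=0$ otherwise. Since $(1-\rho)^V\ge1-\eta$, we have $|X_f|\le1$. Direct computation gives $\mathbb E[X_f\xi_l]=(1-\eta)f_l$ for every $l$.

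Row $i$ of $F$ is a convex combination of such vectors $f$. Let $x_i$ be the same combination of the variables $X_f$. Then $x\in[-1,1]^n$ and $\mathbb E[x\xi^T]=(1-\eta)\Phi C$. Lemma 1, applied to $(1-\eta)\Phi$, gives (7). ∎

*Proof of the lower bound in (3).* Let $R=\lfloor\log_D(\sqrt s/2)\rfloor$. If $R\ge1$, then $4V^2\le s$, and Lemmas 2 and 3 with $\eta=1/2$ give

$$
\frac{nR}{8}\le PT_w\Big(1+\sqrt{4kV^2/n}\Big)\le2PT_w .
$$

Thus $J_w\ge R/16$. Since $D\le(bd)^2$, this and (5) prove the bound for every $s$. ∎

### C. The Average Equalization Time

The distribution of $x$ is now prescribed. We choose $\xi$ to be a vector of centered Riesz products, which detect rare local patterns in $x$.

We also use the following consequence of Borell's lemma [8, Appendix III]. There is an absolute constant $\kappa$ such that $(\mathbb E\,N(x)^2)^{1/2}\le\kappa\,\mathbb E\,N(x)$ for every seminorm $N$ and every $x$ that is uniform on a convex body.

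*Proof of the lower bound in (4).* If $\ln s<3D$, then (5) suffices. Otherwise, apply Lemma 2 with $R=\lfloor\log_D(\frac13\ln s)\rfloor$, so that $4\le V\le\frac13\ln s$. For uniform $x$, set

$$
\xi_l=2\prod_{i=1}^n\big(1+F_{il}\operatorname{sgn}x_i\big)-2 .
$$

This vanishes outside $\mathcal L$. The product is nonnegative and has mean 1, and $\mathbb E|x_i|=1/2$. Therefore

$$
\mathbb E[x\xi^T]=F,\qquad \mathbb E\xi_l=0,\qquad \mathbb E|\xi_l|\le4,\qquad \mathbb E\xi_l^2\le4\cdot2^V .
$$

Each $\xi_l$ shares a variable $x_i$ with at most $V^2$ components of $\xi$, and it is independent of the others. The covariance matrices of $(\xi_l)$ and $(|\xi_l|)$ thus have absolute row sums, and hence norms, at most $\gamma=4V^22^V$.

In particular, $\sum_lp_l|\xi_l|$ has mean at most $4P$ and variance at most $\gamma\|p\|_{\mathcal L}^2$. Lemma 1, the Cauchy–Schwarz inequality and Borell's lemma now give

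$$
\frac{nR}4\le4PT_a+(1+\sqrt k)\sqrt\gamma\,\|p\|_{\mathcal L}\,\kappa T_a\le PT_a\Big(4+\kappa\sqrt{16V^32^V/s}\Big).
$$

For $V\ge4$, we have $16V^32^V\le e^{3V}\le s$. Hence $J_a\ge R/(16+4\kappa)$, as required. ∎

## IV. Structures That Attain the Limits

In this section $b\ge2$, $d\ge8$ and $\beta=\max\{b,d-6\}$, so that $\beta\ge\max\{2,(bd)^{1/4}\}$. Transfers are described in stages. By (2), the stages can run simultaneously, so the intermediate imbalances never have to occur physically.

We use a standard fact about expander graphs [9]. There is an absolute constant $h>0$ such that, for each even $g\ge4$, some 3-regular graph on $g$ vertices has at least $h|S|$ edges leaving every set $S$ with $|S|\le g/2$. By the max-flow min-cut theorem, zero-sum imbalances bounded by $Y$ can be cancelled on this graph with transfers bounded by $Y/h$.

### A. Design for the Worst Case

The first building block is a fat tree [10], adapted to module ports. We call it a *collector*.

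**Lemma 4.** *Consider $a$ consecutive cells whose imbalances are bounded by given numbers $Y_j>0$. There are $a-1$ equalizers on these cells that can move all their imbalance to the first cell in unit time. The ports have at most $b$ cells, the port load is at most $d-5$, and the total rating is at most $3\lceil\log_\beta a\rceil\sum_jY_j$.*

*Proof.* Arrange the cells in breadth-first order as a $\beta$-ary tree, rooted at the first cell. Its depth is at most $\lceil\log_\beta a\rceil$, and the children of each cell are consecutive. Let $z_i$ be the total imbalance in the subtree of $i$, and let $Z_i$ be the sum of the bounds there. Each nonroot cell $i$ must send $z_i$ to its parent.

If $\beta=d-6$, use a CC equalizer of rating $Z_i$ for this purpose. The load is at most $\beta+1=d-5$.

Otherwise $\beta=b$. Let $S$ be the set of children of a cell $j$, let $\mu=1_S/|S|$, and let $i^*\in S$ minimize $Z_i$. The identity

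$$
\sum_{i\in S}z_i(\delta_i-\delta_j)=\sum_{i\in S\setminus\{i^*\}}(z_i-z_{i^*})(\delta_i-\mu)+\Big(\sum_{i\in S}z_i\Big)(\mu-\delta_j)
$$

performs the transfers with $|S|$ equalizers of total rating at most $3\sum_{i\in S}Z_i$. The load is at most 3. In both cases, summing over the levels gives the stated rating. ∎

*Proof of the upper bound in (3).* For later use, consider $n'$ cells with zero-sum imbalances bounded by $Y$, and allow $k'$ spare equalizers.

If $\min\{n',k'\}<4$, use one collector. Otherwise, let $g$ be the largest even number not exceeding $\min\{n',k'\}$. Divide the cells into $g$ nearly equal blocks, and put a collector on each. Join the roots by an expander of CC equalizers with ratings $Y\lceil n'/g\rceil/h$. This uses $n'+g/2\le n'-1+k'$ equalizers.

The system balances in unit time, and its total rating is

$$
O\Big(Yn'\Big[1+\log_\beta\Big(1+\frac{n'}{k'+1}\Big)\Big]\Big). \tag{8}
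$$

Taking $n'=n$, $k'=k$ and $Y=2$ proves the bound. ∎

**Remark 2.** With binary CC collectors, the same construction gives (8) with $\beta=2$ and port load at most 5. The $n'$ cells then need not be consecutive.

### B. Two Components for the Average Case

For random SOCs, most short blocks have little net imbalance. A large pack nevertheless contains a few strongly imbalanced blocks, and their positions are unknown at design time. To serve them cheaply, each spare equalizer must control many transfers at once. The following *bus* does this. It uses the fact that an MM equalizer forces equal currents through the cells of its ports.

**Lemma 5.** *Let $b-1$ divide $\omega-1$, and let $\omega$ source cells and $\omega$ destination cells be given. There is a network of CC equalizers and $b$-cell MM equalizers with the following properties.*

1. *It uses $n_B=2b(\omega-1)/(b-1)\le4\omega$ further cells and $n_B+1$ equalizers.*
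2. *It puts load 1 on each source and destination, and load at most 2 on each further cell.*
3. *For any $\alpha\in\mathbb R$, it can cancel any imbalances bounded by 4 on the further cells, with every equalizer transferring $\alpha+O(1+\log_b\omega)$ per port cell toward the destinations. The error terms do not depend on $\alpha$.*

*Proof.* Pair the sources with the destinations to form lanes $0,\dots,\omega-1$. Put $\nu=(\omega-1)/(b-1)$. For $0\le j<\nu$, place an MM equalizer between two new $b$-cell modules, and assign it the lanes

$$
\lfloor j/2\rfloor,\quad j(b-1)+1,\ \dots,\ (j+1)(b-1).
$$

Each of these lanes owns one cell in the first module and one in the second. A lane is assigned to at most three MM equalizers. Lead it from its source through these equalizers to its destination, bridging each gap by a CC equalizer. There are $2b\nu$ new cells and $\nu+(b\nu+\omega)=2b\nu+1$ equalizers.

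Each new cell lies between one incoming and one outgoing equalizer. Form a graph with the equalizers as vertices and the new cells as edges. Every lane $i\ge1$ shares an MM equalizer with a lane of index less than $i/b$. The graph is therefore connected and has diameter $O(1+\log_b\omega)$. By the count above, it is a tree.

Cancelling the imbalance of a new cell prescribes the difference between the per-cell transfers at the two ends of its edge. Assign $\alpha$ to one vertex and propagate these differences through the tree. ∎

The next lemma specifies where the buses are attached. Its proof is the null-space argument for unbalanced expanders of Berinde *et al.* [11], which also works for signed matrices.

**Lemma 6.** *Let $s$ exceed a suitable absolute constant, and put $\lambda=\lceil\ln s\rceil$ and $w=2\lceil s\rceil$. Let $g\ge s^2$ be a multiple of $w$, and put $K=\lfloor g/s^2\rfloor$. There is a matrix $M$ with entries in $\{0,\pm1\}$, $g$ rows and $3\lambda g/w$ columns such that:*

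1. *each row has $3\lambda$ nonzero entries, and each column has $w/2$ entries of each sign;*
2. *for every $v\in[-1,1]^g$ with at most $K$ nonzero entries, some $\alpha$ satisfies*

$$
\|\alpha\|_\infty\le\frac1{2\lambda},\qquad\|v-M\alpha\|_\infty\le\frac3\lambda .
$$

*Proof.* Take $3\lambda$ independent uniform partitions of the rows into sets of size $w$. Each set is the support of one column, with any balanced choice of signs.

Fix $j\le2K$ rows and reveal their $3\lambda j$ memberships in turn. Each falls in a column already met with conditional probability at most $jw/g$. The probability that some set of $j\le 2K$ rows has at least $3j$ repetitions is therefore at most

$$
\sum_{j=1}^{2K}\binom gj\binom{3\lambda j}{3j}\Big(\frac{jw}g\Big)^{3j}\le\sum_{j\ge1}\Big(\frac{4e^4\lambda^3w^3}{s^4}\Big)^j<1 .
$$

Fix an outcome without such a set.

Given $y\in\mathbb R^g$, order the rows by decreasing $|y_i|$ and cut them into groups $S_0,S_1,\dots$ of size $K$, the last possibly smaller. Give each nonzero entry of row $i$ the weight $|y_i|$. Among the nonzero entries of the first $j\le K$ rows, at most $3j$ are not the first in their column. By summation by parts, such entries in $S_0$ have total weight at most $3\|y_{S_0}\|_1$. Hence

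$$
\|M^Ty_{S_0}\|_1\ge(3\lambda-6)\|y_{S_0}\|_1 .
$$

For $t\ge1$, the rows $S_t$ have at most $6K$ nonzero entries in the columns met by $S_0$. Each has weight at most $\|y_{S_{t-1}}\|_1/K$. Restricting $M^Ty$ to those columns gives

$$
\|M^Ty\|_1\ge(3\lambda-6)\|y_{S_0}\|_1-6\|y\|_1 .
$$

For $\lambda\ge6$, it follows that

$$
v^Ty\le\|y_{S_0}\|_1\le\frac1{2\lambda}\|M^Ty\|_1+\frac3\lambda\|y\|_1 .
$$

The right side is the support function of the compact convex set of all $M\alpha+v'$ with $\|\alpha\|_\infty\le1/(2\lambda)$ and $\|v'\|_\infty\le3/\lambda$. Thus $v$ belongs to this set. ∎

### C. Design for the Average Case

*Proof of the upper bound in (4).* For bounded $s$, the worst-case design suffices. Let $s$ be large, take $\lambda$ and $w$ as in Lemma 6, and put $a=\lambda^4$. Choose an integer $g\in[n/(4a),n/(2a)]$ that is a multiple of $w$ if $g\ge s^2$. This is possible because the interval has length at least $s^2/2\ge w$ whenever it reaches $s^2$. Put $K=\lfloor g/s^2\rfloor$.

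*1) Wiring.* If $K\ge1$, build one bus for each column of $M$, with two-cell modules and $\omega=w/2$. If $K=0$, build none. The buses occupy at most $6\lambda g\le n/2$ cells.

Divide the remaining cells into $g$ consecutive blocks, with sizes between $a$ and $4a$, and put a collector on each. For every entry $M_{ij}=1$, attach a source of bus $j$ to a fresh nonroot cell of block $i$. For every entry $M_{ij}=-1$, attach a destination in the same way. Finally, join the $g$ roots by the system of Remark 2, with $k'=\lfloor k/2\rfloor$.

Each bus adds one spare equalizer. The number of buses is at most $3\lambda g/w\le(k+1)/2$, so there are at most $k$ spare equalizers in total. The port load is at most $d$.

*2) Typical states.* Let $v_i$ be the sum of $\Pi x$ over block $i$. Then $|v_i|\le8a$, and $v_i$ is a linear form in $x$ whose coefficient vector has squared norm at most $4a$. Call the block *bad* if $|v_i|>\lambda^3$. By Hoeffding's inequality, this has probability at most $2e^{-\lambda^2/8}\le s^{-3}$. By Markov's inequality, there are at most $K$ bad blocks with probability at least $1-1/s$.

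In that event, if there are bad blocks, apply Lemma 6 to their imbalances divided by $8a$. After rescaling, this gives bus parameters with

$$
\|\alpha\|_\infty\le4\lambda^3,\qquad\|v-M\alpha\|_\infty\le25\lambda^3 .
$$

If there are none, take $\alpha=0$. The errors in Lemma 5 add $O(\lambda)$ at each terminal, and thus $O(\lambda^2)$ in each block. Once the buses have acted, their own cells are balanced and every block has net imbalance $O(\lambda^3)$.

*3) Ratings.* The following ratings equalize all typical states in unit time.

- The $O(\lambda g)$ bus equalizers have ratings $O(\lambda^3)$, with total $O(n)$.
- In each collector, take $Y_j=O(\lambda^3)$ at the at most $3\lambda$ terminals and $Y_j=2$ elsewhere. Then $\sum_jY_j=O(a)$, so the collectors have total rating $O(n[1+\log_\beta\lambda])$.
- The system on the roots has $Y=O(\lambda^3)$ and $g/(k'+1)\le2s$. By (8), its total rating is $O(\lambda^4g)=O(n)$.

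*4) Exceptional states.* For any other state, take $\alpha=0$. The buses and collectors still finish in unit time. The root imbalances are $O(\lambda^4)$, so the system on the roots needs time $O(\lambda)$.

The whole system is therefore controllable, with $T_a\le1+O(\lambda/s)=O(1)$ and $P=O(n[1+\log_\beta\lambda])$. This proves (4) and completes the proof of Theorem 1. ∎

## V. Equalization Systems With Identical Current Ratings

### A. The Shuffled Cell-Module Structure

Let $n=mb$ with $b\ge2$. Number the cells from $0$ to $n-1$ and the consecutive $b$-cell modules from $0$ to $m-1$. The *shuffled structure* has one equalizer of rating 1 for each cell:

$$
\text{equalizer } i \text{ joins cell } i \text{ to module } (i\bmod m).
$$

It is obtained from the module-based CPC structure by removing all MM equalizers and reconnecting the module sides of the CMC equalizers. It belongs to $\mathcal S(n,1,b,2)$ and has $P=n$. The connection pattern is the generalized de Bruijn digraph [12].

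We use the CPC law with constant current,

$$
u_i=\operatorname{sgn}(x_i-\bar x), \tag{9}
$$

where $\operatorname{sgn}0$ may take any value in $[-1,1]$, as usual for sliding motion. Solutions exist by [13].

**Theorem 2.** *On the shuffled structure, every solution of (1) and (9) reaches balance at exactly time $T_e(x(0))$, and each $|x_i-\bar x|$ is nonincreasing. Moreover,*

$$
T_w\le\lceil\log_bn\rceil+1,\qquad T_a\le\log_b\ln(2n)+5 .
$$

*If $n$ is a power of $b$, then $T_w\le\log_bn$. Removing any one equalizer at most doubles $T_e$.*

*Proof.* We have $C=I-W^T$, where $W$ is the transition matrix of $i\mapsto bi+r\pmod n$ with $r$ uniform on $\{0,\dots,b-1\}$. This matrix is doubly stochastic. Row $i$ of $W^t$ is the distribution of $b^ti+r\pmod n$ with $r$ uniform on $\{0,\dots,b^t-1\}$. Hence any two entries of $W^t$ differ by at most $b^{-t}$.

It follows that $W$ is irreducible, that $\ker C$ consists of the constant vectors, and that

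$$
z=\sum_{t\ge0}(W^T)^t\Pi x \tag{10}
$$

converges and solves $Cz=\Pi x$. Adding the best constant to $z$ gives

$$
T_e(x)=\tfrac12\big(\max_iz_i-\min_iz_i\big). \tag{11}
$$

If equalizer $i$ is removed, the transfer $z-z_i1_n$ is still available, and it takes at most twice this time.

*1) Worst case.* Two rows of $(W^T)^t$ have $\ell_1$ distance at most $\min\{2,nb^{-t}\}$. Term $t$ of (10) thus contributes at most $\min\{1,nb^{-t}/2\}$ to (11). Summation gives the bound on $T_w$. If $n$ is a power of $b$, the terms with $b^t\ge n$ vanish.

*2) Average case.* We bound the first terms deterministically and the rest by concentration, as in the analysis of smoothing networks [14]. Each row of $(W^T)^t\Pi$ has squared Euclidean norm at most $b^{-t}$, and $\mathbb Ee^{\theta x_i}\le e^{\theta^2/6}$ for all real $\theta$. By the sub-Gaussian maximal inequality, term $t$ contributes at most $\min\{1,\sqrt{b^{-t}\ln(2n)}\}$ in expectation. The sum of these numbers is at most $\log_b\ln(2n)+5$.

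*3) The feedback law.* Along a solution, put $z(\tau)=z(0)-\int_0^\tau u$, so that $Cz(\tau)=\Pi x(\tau)$. At almost every time, all coordinates attaining $\max_iz_i$ have the same derivative as the maximum. If $z$ is not constant, irreducibility provides such a coordinate $i$ with $(W^Tz)_i<z_i$. For this coordinate, $x_i>\bar x$ and $\dot z_i=-1$.

Thus the maximum falls at rate 1. Likewise, the minimum rises at rate 1, and the two meet at the time (11).

Finally, $x_i>\bar x$ implies $\dot x_i=-1+(W^Tu)_i\le0$. The opposite case is symmetric, so $|x_i-\bar x|$ never increases. ∎

### B. Optimality of the Leading Constant

Graph distance overestimates how quickly a transfer can spread. The next lemma replaces it by an entropy estimate.

**Lemma 7.** *Consider a system in $\mathcal S(n,k,b,d)$. Let $N>1$ and $R=\ln N/\ln(ebd)$. For each cell $i$, there is $\phi\in\mathbb R^n$ with*

$$
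\|C^T\phi\|_\infty\le1,\qquad\phi_i=R,\qquad\sum_{j\ne i}|\phi_j|\le NR .
$$

*Proof.* Suppose that $(Cq)_i=1$ and $|(Cq)_j|\le1/N$ for $j\ne i$. We first show that $\|q\|_1\ge R$.

Let $\mu_j^+$ and $\mu_j^-$ be the total amounts drawn from and delivered to cell $j$ through its ports. Then $\mu^+-\mu^-=Cq$, and both $\mu^+$ and $\mu^-$ sum to $\|q\|_1$. Define the convex function $\psi(t)=t\max\{\ln(Nt),0\}$, with $\psi(0)=0$.

Share each $\psi(|q_l|)$ equally among the cells of the discharging port of equalizer $l$. The sharing weights at a cell sum to at most $d$. Jensen's inequality gives

$$
\sum_l\psi(|q_l|)\ge\sum_jd\,\psi(\mu_j^+/d)\ge\sum_j\psi(\mu_j^+)-\|q\|_1\ln d .
$$

Now share it among the cells of the charging port instead. Each such cell $j$ satisfies $|q_l|\le b\mu_j^-$, so

$$
\sum_l\psi(|q_l|)\le\sum_j\psi(\mu_j^-)+\|q\|_1\ln b .
$$

By convexity, $\psi(\mu_i^+)-\psi(\mu_i^-)\ge\psi(1)=\ln N$. For $j\ne i$, the bounds $\mu_j^+\ge\mu_j^--1/N$ and $0\le\psi'(t)\le Nt$ give $\psi(\mu_j^+)-\psi(\mu_j^-)\ge-\mu_j^-$. Combining these inequalities yields $\ln N\le\|q\|_1\ln(ebd)$.

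By linear programming duality, there is $\phi$ with $\|C^T\phi\|_\infty\le1$ and

$$
\phi_i-\frac1N\sum_{j\ne i}|\phi_j|\ge R .
$$

This also holds if no such $q$ exists, because the dual program is then unbounded. Scale $\phi$ down until $\phi_i=R$. ∎

**Theorem 3.** *Let $\Lambda=\ln s\ge3$. Every system in $\mathcal S(n,k,b,d)$ with identical current ratings satisfies*

$$
J_w\ge\frac{\Lambda-4\ln\Lambda-5}{\ln(ebd)}-1. \tag{12}
$$

*In particular, let $b$ divide $n$, with $b\to\infty$, $b=n^{o(1)}$, $2\le d\le b^{o(1)}$ and $1\le k\le n^{o(1)}$. The least $J_w$ among these systems is then $(1+o(1))\log_bn$, and the shuffled structure attains this asymptotic value.*

*Proof.* Put $N=s/(8bd\Lambda^4)$ and $\eta=1/\Lambda$. If $N\le1$, the right side of (12) is negative. Otherwise, take the vectors of Lemma 7 as the rows of $\Phi$. Then

$$
\operatorname{tr}(\Phi\Pi)\ge R(n-N-1)\ge(1-\eta)nR .
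$$

Every row of $\Phi C$ has $\ell_1$ norm at most $d(N+1)R$. This is at most $V=\lceil2dN\Lambda\rceil\le s/(2b\Lambda^3)$.

Let $\mathcal L$ contain all equalizers. Since $1\le p_l\le b$ and $P\ge n/2$, we have $\|p\|_{\mathcal L}^2\le2bP^2/n$. The error term in (7) therefore satisfies $\|p\|_{\mathcal L}\sqrt{kV/\eta}\le\eta P$. Lemma 3 gives

$$
J_w\ge\frac{(1-\eta)^2}{1+\eta}R\ge(1-3\eta)R\ge\frac{\ln N-3}{\ln(ebd)},
$$

which implies (12). In the stated regime, $\Lambda\sim\ln n$, $\ln(ebd)\sim\ln b$ and $\log_bn\to\infty$. Theorem 2 supplies the matching upper bound. ∎

### C. An Arbitrary Number of Spare Equalizers

**Theorem 4.** *For $2\le b\le n$ and $0\le k<n$, some system in $\mathcal S(n,k,b,4)$ has identical current ratings, ports of consecutive cells, $P=O(n)$ and $T_w=O(1+\log_bs)$.*

*Proof.* Put $L=\lceil\log_bs\rceil+3$ and $\omega=b^L$. A *group* consists of $L$ layers of $\omega$ cells. Join cell $i$ of layer $t$ to module $i\bmod(\omega/b)$ of layer $t+1$, with layer indices taken modulo $L$.

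Let $W$ and $\Pi$ here have size $\omega$, so that $(W^T)^L\Pi=0$. Suppose that the layer imbalances $y^0,\dots,y^{L-1}$ have total sum zero. The balance equations $q^t-W^Tq^{t-1}=y^t$ are solved by

$$
q^t=\sum_{r=0}^{L-1}(W^T)^r\Pi y^{t-r}+(\bar y^0+\dots+\bar y^t)1_\omega,\qquad 0\le t<L .
$$

This solution satisfies

$$
\|q\|_\infty\le3\sum_t\|y^t\|_\infty. \tag{13}
$$

Let $g$ be the largest even number with $g(L\omega+\frac32n_B)\le n$, where $n_B$ is as in Lemma 5.

- If $g<4$, then $\log_bn=O(L)$. Use the shuffled structure on $b\lfloor n/b\rfloor$ cells, with one equalizer removed.
- If $g\ge4$, place $g$ groups at the vertices of a 3-regular expander, and replace each edge by a bus with $\omega$ lanes. Attach the three buses at a group to three different layers. The number of spare equalizers is $3g/2+1\le2g\le2n/(3\omega)<k+1$.

In both cases, at least half the cells are used. Attach each unused cell by a CC equalizer to a different used cell. After these equalizers have acted, the imbalances are bounded by 4. The port load is at most 4, and $P=O(n)$. In the first case, Theorem 2 completes the proof.

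In the second case, count the imbalance of each bus as part of its destination group. The group totals are $O(L\omega)$, so expander transfers of size $O(L\omega)$ cancel them. The amount that a bus draws from its sources is $\omega\alpha+O(L\omega)$, with an error independent of $\alpha$. The required amounts are therefore obtained with $\alpha=O(L)$.

Each group is left with zero total imbalance. Its entries are $O(L)$ on three layers and $O(1)$ on the others. By (13), time $O(L)$ suffices. ∎

**Remark 3.** Ports of at least two cells are essential in Theorem 4. For $b=1$, a spanning tree of the wiring has an edge that separates at least $(n-1)/d$ cells on each side. At most $k+1$ equalizers cross this cut. Setting $x=1$ on one side and $x=-1$ on the other gives

$$
T_w\ge\frac{n-1}{d(k+1)}
$$

for identical current ratings. At fixed port load, two-cell ports thus replace a linear dependence on $s$ by a logarithmic one.

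## VI. Results and Discussion

### A. Comparison With Established Structures

Table I compares the shuffled structure with the five fixed structures of [1], all with identical current ratings. The entries for the established structures follow from (2). Transfers along a chain are partial sums of imbalances. The per-cell transfer of a layer-based equalizer is half the difference of two module means. The module-based structures are assumed to have at least two modules.

**Table I. Worst-case power-time products**

| Structure | Equalizers | Largest port | $J_w$ |
|---|---|---|---|
| Series-based CC | $n-1$ | $1$ | $\Theta(n)$ |
| Module-based CC | $n-1$ | $b$ | $\Theta(b+n/b)$ |
| Module-based CPC | $n+n/b-1$ | $b$ | $\Theta(n/b)$ |
| Layer-based CC | $n-1$ | $n/2$ | $\frac12\log_2n$ |
| CPC | $n$ | $n$ | $1$ |
| Shuffled | $n$ | $b$ | $\le\lceil\log_bn\rceil+1$ |

For example, take $n=256$ and $b=16$. The module-based CPC structure has 271 equalizers, $P=496$ and $T_w=8$. The shuffled structure has 256 equalizers, $P=256$ and $T_w\le2$. It is at least four times faster in the worst case, with about half the installed power and the same port size.

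### B. Consequences for Design

At fixed port load and with $n-1$ equalizers, Theorem 1 shows that $J_w$ can stay bounded if and only if $b$ grows at least as a positive power of $n$. For $J_a$, a positive power of $\ln n$ is necessary and sufficient. Rankings based on random initial states and on worst-case states can therefore lead to very different hardware.

If $b$ is fixed as well, either index can stay bounded only when the number of spare equalizers is proportional to $n$. Thus equalizers that are redundant for controllability are necessary for performance that does not deteriorate with pack size.

### C. Limitations

The indices do not include conversion losses, wire length or insulation voltage. The proposed structures join distant parts of the string and require isolated converters. Switching networks are not covered.

The constructions in Section IV and Theorem 4 use centrally computed transfers, and their constants have not been optimized. For identical current ratings, two cases remain open: the optimal average order when $k=n^{1-o(1)}$, and the optimal orders when $d$ exceeds every fixed power of $b$.

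## VII. Conclusions

For identical cells and lossless, permanently wired two-port equalizers with $b\ge2$ and $d\ge8$, this paper has determined the order of the best power-time product over all structures. It is $1+\log_{bd}s$ in the worst case and $1+\log_{bd}(1+\ln s)$ for independent uniform SOCs. Among systems with identical current ratings, a shuffle of cell-module connections attains the optimal worst-case leading constant in the regime of Theorem 3, and a standard constant-current law operates it in minimum time. Extending these limits to conversion losses and wiring costs is a natural next step.
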